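\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{A short proof of the sure screening property of Gini distance correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sang and Dang screen groups of features in ultrahigh-dimensional classification by their Gini distance correlation (GDC) with the class label. Their main theorem is a sure screening bound for sub-exponential features and a diverging number of classes. We give a short proof that uses only the inequalities of Jensen, Cauchy--Schwarz and Markov. One moment generating function bound treats all classes together, so that no truncation and no deviation bounds for individual classes or their proportions are needed. The proof also raises the admissible order of the log-dimension from at most $n^{(1-2\kappa)/3}$ to $o(n^{1-2\kappa})$, where $n^{-\kappa}$ is the signal strength. The original argument tacitly assumes that the denominators of the correlations stay away from zero. We state this assumption and show that the theorem is false if it is simply omitted.
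\end{abstract}

\noindent{\bf Keywords:} Concentration inequality; Gini distance correlation; Group screening; Ranking consistency; Sure screening; $U$-statistic.

\vskip.2cm
\noindent{\it MSC 2020 subject classification}: 62H30, 60E15

\section{Introduction}

Feature screening reduces an ultrahigh-dimensional problem by keeping the predictors that depend most strongly on the response. Fan and Lv \cite{Fan08} measured dependence by Pearson correlation and introduced the sure screening property. Li, Zhong and Zhu \cite{Li12} obtained a model-free procedure from distance correlation. For a categorical response, Cui, Li and Zhong \cite{Cui15} screened single predictors by a mean-variance index. Groups of predictors were treated by Zhong et al.\ \cite{Zhong24} with semi-distance correlation, and by Sang and Dang \cite{Sang23} with the Gini distance correlation (GDC) of Dang et al.\ \cite{Dang21}.

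The main result of Sang and Dang is Theorem 2.1 of \cite{Sang23}. Their proof, the only one we know, builds on \cite{Li12,Cui15}. It truncates each $U$-statistic and bounds the two resulting parts separately. It then controls every class proportion by Bernstein's inequality and takes a union bound over the classes. The classwise estimates have the class size $n_k$ in the exponent and are later used with $n$ in its place, a step that needs a further argument when the number of classes diverges. The closest earlier result is due to Zhang et al.\ \cite{Zhang19}. Their exponential bounds for kernel Gini statistics do not involve the number of classes, but they require a bounded distance.

In this paper we bound the moment generating function of the pooled within-class distance directly. For a single class, the tools are known. Averaging over permutations and applying Jensen's inequality is due to Hoeffding \cite{Hoeffding63}; see \cite{Pitcan} for its use with sub-exponential kernels. For $m$ observations it gives a bound with exponent $\lfloor m/2\rfloor$. The version with exponent exactly $m/2$ is a case of Finner's inequality \cite{Finner92}, and Ai et al.\ \cite{Ai26} recently gave a finite-population counterpart. We derive it from the standard Hilbert--Schmidt bound for a trace, whose proof is included. Our observation is that the exact exponent turns a product over classes into a product over the independent labels, and the class sizes then disappear. This has three consequences.
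\begin{enumerate}
\item One lemma covers the numerator and the denominator of the GDC, for any number of classes.
\item No truncation level has to be chosen, and no concentration inequality is quoted.
\item The bound is explicit, holds for every $n\ge2$, and is stronger than that of \cite{Sang23}.
\end{enumerate}

Section \ref{sec:fc} recalls the procedure and states the results. Section \ref{sec:ex} shows that a condition on the denominators is needed, and Section \ref{sec:con} concludes. The proofs are in the Appendix.

\section{Grouped feature screening}\label{sec:fc}

The response $Y$ takes the values $L_1,\dots,L_K$ with positive probabilities $p_1,\dots,p_K$. The predictors form $r$ groups $\X_{(1)},\dots,\X_{(r)}$, each a random vector in a Euclidean space. The numbers $K$ and $r$ and the joint distribution may depend on the sample size $n\ge2$.

\subsection{Gini distance correlation}

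Write $F_l$ for the law of $\X_{(l)}$ and $F_{l|k}$ for its law given $Y=L_k$. Let $\Delta_l$ and $\Delta_{l|k}$ be the expected distances between two independent draws from $F_l$ and from $F_{l|k}$, respectively. When $0<\Delta_l<\infty$, the GDC is defined by
\[
\rho_l=1-\frac{\mu_l}{\Delta_l},\qquad \mu_l=\sum_{k=1}^Kp_k\Delta_{l|k},
\]
and it lies in $[0,1]$; see \cite{Dang21}.

Take $n$ independent observations, with labels $Y_1,\dots,Y_n$, of which $n_k$ equal $L_k$. Let $U_l$ be the average of $\|\X_{(l)i}-\X_{(l)j}\|$ over all pairs $i<j$, and let $U_{l|k}$ be the average over the pairs within class $k$. The estimator of \cite{Sang23} is
\[
\hat\rho_l=1-\frac{W_l}{U_l},\qquad W_l=\sum_{k=1}^K\frac{n_k}{n}\,U_{l|k}.
\]
This formula makes sense when $U_l>0$ and the event
\[
G=\{n_k\ge2\text{ for all }k\}
\]
occurs. Theorems \ref{main} and \ref{rank} hold however $\hat\rho_l$ is defined in the remaining cases.

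\subsection{GDC based grouped feature screening}

Let $\A$ index the active groups, those on which the conditional law of $Y$ given the predictors depends. Let $\mathcal I$ index the others, and put $d_n=|\A|$. For fixed $c>0$ and $0\le\kappa<1/2$, the procedure retains
\[
\hat\A=\{l:\hat\rho_l\ge cn^{-\kappa}\}.
\]
The constants in the following conditions do not depend on $n$, $k$ or $l$.

\begin{description}
\item[C0] $\Delta_l\ge\delta$ for all $l$, where $\delta>0$.
\item[C1] $c_1/K\le p_k\le c_2/K$ for all $k$ and $K\le c_0n^\tau$, where $c_0,c_1,c_2>0$ and $\tau\ge0$.
\item[C2] $\E\{\exp(2s\|\X_{(l)}\|)\mid Y=L_k\}\le B$ for all $k$ and $l$, where $s>0$ and $B<\infty$.
\item[C3] $\rho_l\ge2cn^{-\kappa}$ for all $l\in\A$.
\end{description}

Conditions \textbf{C1}--\textbf{C3} are those of \cite{Sang23}. Condition \textbf{C0} is not listed there. It is implicit in the first step of the proof of their Theorem 2.1, which transfers the convergence rate of the Gini covariance to the correlation. Section \ref{sec:ex} shows that both assertions of that theorem can fail under \textbf{C1}--\textbf{C3} alone.

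\begin{theorem}\label{main}
Assume \textbf{C0}--\textbf{C2}, and put $b=\dfrac1{8B}\Big(\dfrac{s\delta c}{2+c}\Big)^2$ and $b_0=\dfrac{c_1}{3c_0}$. For every $n\ge2$,
\begin{equation}\label{uniform}
P\Big(\max_{1\le l\le r}|\hat\rho_l-\rho_l|\ge cn^{-\kappa}\Big)\le4r\exp(-bn^{1-2\kappa})+2c_0n^\tau\exp(-b_0n^{1-\tau}).
\end{equation}
If \textbf{C3} also holds, then
\begin{equation}\label{sure}
P(\A\not\subseteq\hat\A)\le4d_n\exp(-bn^{1-2\kappa})+2c_0n^\tau\exp(-b_0n^{1-\tau}).
\end{equation}
In particular, for $0<\beta<1/2-\kappa$ and $0\le\tau<1-2\kappa$, the two probabilities are $O(rR_n)$ and $O(d_nR_n)$, respectively, where
\begin{align*}
R_n={}&\exp(-b_1n^{1-2(\kappa+\beta)}+\tau\log n)+\exp(-b_2n^\beta+(1+\tau)\log n)\\
&+\exp(-b_3n^{1-2\kappa-\tau}+\tau\log n)
\end{align*}
with $b_1=b_2=1$ and $b_3=b_0$.
\end{theorem}

The last assertion is Theorem 2.1 of \cite{Sang23}. It gives uniform consistency when $\log r=O(n^\omega)$ with $\omega<\min\{1-2(\kappa+\beta),\beta,1-2\kappa-\tau\}$, and this minimum is at most $(1-2\kappa)/3$. The right side of (\ref{uniform}) tends to zero as soon as $\log r=o(n^{1-2\kappa})$ and $\tau<1$.

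The same estimates give ranking consistency under the separation condition of \cite{Sang23}.
\begin{description}
\item[C4] $\liminf_{n\to\infty}\{\min_{l\in\A}\rho_l-\max_{l\in\mathcal I}\rho_l\}\ge c_3$, where $c_3>0$.
\end{description}

\begin{theorem}\label{rank}
Assume \textbf{C0}--\textbf{C2} and \textbf{C4}. If $\log r=o(n)$ and $K\log n=o(n)$, then almost surely
\[
\liminf_{n\to\infty}\Big\{\min_{l\in\A}\hat\rho_l-\max_{l\in\mathcal I}\hat\rho_l\Big\}\ge c_3.
\]
\end{theorem}

The growth conditions in Theorem 2.2 of \cite{Sang23} imply the two assumed here.

\begin{remark}
Since (\ref{uniform}) and (\ref{sure}) hold for each fixed $n$, one may always take $\delta=\min_l\Delta_l$ in them. This number is positive whenever the correlations are defined. Condition \textbf{C0} serves only to keep $b$ from tending to zero.
\end{remark}

\begin{remark}\label{small}
The last term in (\ref{uniform}) and (\ref{sure}) bounds $P(G^c)$, and \textbf{C1} is used nowhere else. Suppose one sets $U_{l|k}=0$ whenever $n_k\le1$. Then \textbf{C1} can be replaced by $K=o(n^{1-\kappa})$, and for large $n$ both inequalities hold without their last term and with $b/2$ in place of $b$. In the final assertion of Theorem \ref{main} one can then take $b_3=1$ as well.
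\end{remark}

\section{An example}\label{sec:ex}

The GDC is invariant under rescaling, whereas \textbf{C2} is not. The following example exploits this.

\medskip
\noindent{\bf\textit{Example 3.1 (Vanishing denominator)}}

Let $Y$ be uniform on $\{0,1\}$, let $\eta=n^{-2}$, and let $Z$ be Bernoulli$(\eta)$ and independent of $Y$. Take the single predictor $X=Z+\eta Y$. It is active because it determines $Y$. With $v=2\eta(1-\eta)$, we have $\mu_1=v$ and $\Delta_1=v+(1-v)\eta/2$, so $\rho_1\to1/5$. Since $0\le X\le2$, conditions \textbf{C1}--\textbf{C3} hold for large $n$ with $\tau=\kappa=0$ and $c=1/20$.

The event that $G$ occurs and exactly one $Z_i$ equals $1$ has probability
\[
P(G)\,n\eta(1-\eta)^{n-1}\sim 1/n.
\]
On this event $W_1=2/n$ and $|U_1-2/n|\le\eta$, so $|\hat\rho_1|\le1/(2n-1)$. For large $n$ it follows that $|\hat\rho_1-\rho_1|\ge c$ and that the active predictor is discarded. Both probabilities in Theorem \ref{main} are therefore at least $(1+o(1))/n$. On the other hand, $R_n=o(n^{-2})$ for all positive constants $b_1,b_2,b_3$.

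The uniform bound can fail even for a fixed sequence of predictors. Take $X_l=Z_l+l^{-2}Y$, with $Z_l$ Bernoulli$(l^{-2})$ and independent of $Y$. Let $r=n$ and apply the calculation above to $l=n$.

\section{Conclusions and Discussion}\label{sec:con}

The sure screening theorem for the GDC reduces to one fact: the pooled within-class distance satisfies the Chernoff bound of an average of $n/2$ independent distances. Individual classes need not be estimated accurately, which explains why $K$ is absent from the first term of (\ref{uniform}). The proof of Lemma \ref{mgf} below uses no property of the distance except symmetry, so the lemma also applies to the kernel Gini statistics of \cite{Zhang19}.

\section{Appendix}

In the two lemmas we fix a group and drop the index $l$, writing $F_k$, $\Delta_k$ and $U_k$ for $F_{l|k}$, $\Delta_{l|k}$ and $U_{l|k}$. Draw a class $k$ with probability $p_k$, draw $\X$ and $\X'$ independently from $F_k$, and put $D=\|\X-\X'\|$. Then $\E D=\mu$, and both $\X$ and $\X'$ have law $F$.

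\begin{lemma}\label{mgf}
For every real $\lambda$,
\[
\E\big[e^{\lambda nW/2}\,\mathbf 1_G\big]\le\big(\E e^{\lambda D}\big)^{n/2}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{mgf}.}
Put $a(x,y)=e^{\lambda\|x-y\|/2}$ and $\phi(L_k)=\iint a^2\,dF_k\,dF_k$, so that $\E\phi(Y)=\E e^{\lambda D}$. Condition on labels for which $G$ occurs, and write $\E_*$ for the conditional expectation. The classes are now independent, and class $k$ consists of $m=n_k\ge2$ independent points $\xi_1,\dots,\xi_m$ with law $F_k$.

Average the length $\|\xi_1-\xi_2\|+\|\xi_2-\xi_3\|+\dots+\|\xi_m-\xi_1\|$ over all $m!$ orderings of these points. By symmetry the result is $mU_k$. Jensen's inequality therefore gives
\begin{equation}\label{cycle}
\E_*e^{\lambda mU_k/2}\le\E_*\big[a(\xi_1,\xi_2)\,a(\xi_2,\xi_3)\cdots a(\xi_m,\xi_1)\big].
\end{equation}
Let $a_1=a$ and $a_{j+1}(x,y)=\int a_j(x,z)a(z,y)\,dF_k(z)$, and let $\|\cdot\|_2$ be the norm of $L^2(F_k\otimes F_k)$. The Cauchy--Schwarz inequality in $z$ gives $\|a_{j+1}\|_2\le\|a_j\|_2\|a\|_2$. Integrating out $\xi_2,\dots,\xi_{m-1}$, we see that the right side of (\ref{cycle}) equals
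\[
\iint a_{m-1}\,a\,dF_k\,dF_k\le\|a_{m-1}\|_2\|a\|_2\le\|a\|_2^m=\phi(L_k)^{m/2}.
\]
Since $nW=\sum_kn_kU_k$, multiplying over the classes gives, on $G$,
\begin{equation}\label{product}
\E_*e^{\lambda nW/2}\le\prod_{k=1}^K\phi(L_k)^{n_k/2}=\prod_{i=1}^n\phi(Y_i)^{1/2}.
\end{equation}
The labels are independent, so the last product has mean $\{\E[\phi(Y)^{1/2}]\}^n\le\{\E\phi(Y)\}^{n/2}$.\done

\begin{lemma}\label{tail}
Suppose $\E e^{2s\|\X\|}\le B$. For $0<t\le\Delta$, each of $P(\{|W-\mu|\ge t\}\cap G)$ and $P(|U-\Delta|\ge t)$ is at most $2\exp\{-ns^2t^2/(8B)\}$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{tail}.}
By Cauchy--Schwarz, $\E e^{sD}\le\E[e^{s\|\X\|}e^{s\|\X'\|}]\le B$. The exponential series shows that $e^{uz}\le1+uz+u^2e^z$ for $|u|\le1$ and $z\ge0$. Taking $u=\lambda/s$ and $z=sD$, we get
\[
\E e^{\lambda D}\le1+\lambda\mu+B\lambda^2/s^2\le\exp(\lambda\mu+B\lambda^2/s^2),\qquad|\lambda|\le s.
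\]
Now let $\lambda=s^2t/(2B)$. This is at most $s$, because $st\le s\Delta\le2s\E\|\X\|\le B$. Markov's inequality and Lemma \ref{mgf}, applied at $\pm\lambda$, give
\[
P\big(\{\pm(W-\mu)\ge t\}\cap G\big)\le\exp\Big\{\frac n2\Big(-\lambda t+\frac{B\lambda^2}{s^2}\Big)\Big\}=\exp\Big(-\frac{ns^2t^2}{8B}\Big).
\]
For the second claim, give all observations the same label. Then $W=U$, $\mu=\Delta$, and $G$ always occurs.\done

\noindent\textbf{Proof of Theorem \ref{main}.}
Put $t=\delta cn^{-\kappa}/(2+c)$, so that $t\le\Delta_l$ and $ns^2t^2/(8B)=bn^{1-2\kappa}$. Suppose that $G$ occurs, $|U_l-\Delta_l|<t$ and $|W_l-\mu_l|<t$. Then $U_l>\delta-t\ge2\delta/(2+c)$, and
\[
|\hat\rho_l-\rho_l|=\frac{|(1-\rho_l)(U_l-\Delta_l)-(W_l-\mu_l)|}{U_l}<\frac{2t}{2\delta/(2+c)}=cn^{-\kappa}.
\]
Averaging \textbf{C2} over the classes gives the hypothesis of Lemma \ref{tail}. Hence
\begin{equation}\label{one}
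P\big(\{|\hat\rho_l-\rho_l|\ge cn^{-\kappa}\}\cap G\big)\le4\exp(-bn^{1-2\kappa}).
\end{equation}
Next, fix two disjoint blocks of $\lfloor n/2\rfloor\ge n/3$ observations. If $n_k\le1$, one of the blocks contains no label $L_k$. By \textbf{C1},
\begin{equation}\label{empty}
P(G^c)\le2\sum_{k=1}^Ke^{-np_k/3}\le2Ke^{-c_1n/(3K)}\le2c_0n^\tau\exp(-b_0n^{1-\tau}).
\end{equation}
Summing (\ref{one}) over all $l$ and adding (\ref{empty}) proves (\ref{uniform}). Under \textbf{C3}, an active group can be discarded only if $|\hat\rho_l-\rho_l|\ge cn^{-\kappa}$. Summing over $l\in\A$ instead therefore proves (\ref{sure}).

Finally, $\exp(-bn^{1-2\kappa})=O(\exp(-n^{1-2(\kappa+\beta)}))$ because $\beta>0$, and the right side of (\ref{empty}) is at most $2c_0$ times the third term of $R_n$. This proves the last assertion, the case $d_n=0$ being trivial.\done

\noindent\textbf{Proof of Theorem \ref{rank}.}
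Take $\kappa=0$ and any $c>0$. By (\ref{one}) and (\ref{empty}),
\[
P\big(\max_l|\hat\rho_l-\rho_l|\ge c\big)\le4re^{-bn}+2Ke^{-c_1n/(3K)}=O(n^{-2}).
\]
The Borel--Cantelli lemma gives $\max_l|\hat\rho_l-\rho_l|\to0$ almost surely, and the claim follows from \textbf{C4}.\done

\noindent\textbf{Proof of Remark \ref{small}.}
An empty class contributes the factor $1$ to both sides of (\ref{product}). A class with $n_k=1$ contributes $1$ to the left side and $\phi(L_k)^{1/2}$ to the right side. By Jensen's inequality and \textbf{C2}, $\phi(L_k)\ge e^{\lambda\Delta_k}\ge e^{-|\lambda|B/s}$. Thus Lemma \ref{mgf} holds without $\mathbf 1_G$ if its right side is multiplied by $e^{|\lambda|KB/(2s)}$.

For the values of $\lambda$ and $t$ chosen above, this factor is $e^{Kst/4}$. When $K=o(n^{1-\kappa})$, it is $\exp\{o(n^{1-2\kappa})\}$ uniformly in $l$. Hence, for large $n$, (\ref{one}) holds without $G$ and with $b/2$ in place of $b$. Summing over all $l$, or over $l\in\A$, gives the two bounds.\done

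\end{document}
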